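\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Rat}{\mathrm{Rat}}

\begin{document}

\title{Local Quasi-Linear Models with Polynomial Coefficients:\\
Sharp Error Bounds under Quasi-Exponential Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ge and Braun constrain kernel regression by the ordinary differential equation (ODE) $g'=a(x)g+b(x)$. They argue informally that a model error persists when the true curve obeys $g'=\lambda g^\alpha$. We determine how small this error can be made with polynomial $a$ and $b$. Suppose that $\gamma=1/(1-\alpha)$ is not an integer, and scale the true curve to $x^\gamma$. For $\gamma>0$ on $[0,1]$, the infimum of the uniform error plus the integrated absolute ODE residual, over all absolutely continuous curves and all $a,b$ of degree at most $m$, is asymptotic to $4^{1+\gamma}|\sin\pi\gamma|e^{-2\pi\sqrt{\gamma m}}$. This extends Stahl's theorem on rational approximation, with the same constant, to a larger class. In the same setting we find, to first order, the degree needed for $L^s$ error $e^{-U}$ and residual $e^{-V}$ when $U\to\infty$ and $V/\log U\to\infty$. We also obtain the exact geometric rate on $[\delta,1]$ for $\delta>0$, and the exact leading term on shrinking windows. The lower bounds are deterministic, so they hold for every sample and every method of fitting.
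\end{abstract}

\section{Introduction}

A burning particle loses mass at a rate that depends on how much of it remains. The dependence is often nonlinear, and the particle may be consumed in finite time. The simplest law of this kind is $g'=\lambda g^\alpha$. An analyst who uses a linear ODE in its place needs to know what accuracy has been given up.

\citet{gb1} introduced the local quasi-linear (LQL) model $g'=a(x)g+b(x)$ and its DE1-$k$ estimators, and applied them to firebrand data. Their example of a partly known model has polynomial $a$ and $b$. Their simulations assess a fit by its distance from the truth (MADE) and by its ODE residual (MAE). Their Section~6 takes $g'=\lambda g^\alpha$, the local quasi-exponential (LQE) model, as the alternative. It argues informally that low-order polynomial coefficients cannot reproduce this law and that a persistent error results, but gives no bound. Related papers treat misspecified exponential-type constraints \citep{gb2} and nonlinear constraints \citep{gb3}. \citet{doumeche} derives minimax rates when a bound on the residual of the true function is given. Our question is how small the error and the residual can be together, when the linear equation is itself chosen as well as possible.

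The closest mathematical work concerns rational approximation of $x^\gamma$. \citet{newman} discovered root-exponential convergence, \citet{ganelius} and \citet{vyach} found the exponent, and \citet{stahl} found the constant. Their lower bounds do not cover LQL curves. The closure of the LQL curves of degree $m$ contains every rational function of degree $m$ without poles in the window. It also contains exponentials and Gaussian peaks, so no comparison with rational functions can hold for general targets. Approximation by solutions of linear ODEs is known in series analysis as the method of integral approximants \citep{hunter}. There the derivative also carries a polynomial coefficient, and $x^\gamma$ is reproduced exactly. We know of no earlier sharp lower bound for the form $g'=ag+b$.

Section~\ref{sec:method} formulates the problem and Section~\ref{sec:constr} constructs the approximations. Section~\ref{sec:theory} states the results and Section~\ref{sec:appl} evaluates them for a burning sphere. Sections~\ref{sec:disc} and~\ref{sec:concl} give a discussion and conclusions. The proofs are in the appendices.

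\section{Methodology}\label{sec:method}

\subsection{The Quasi-Exponential Alternative}

For $\lambda\ne0$ and $\alpha\ne1$, the positive solutions of $g'=\lambda g^\alpha$ are $\{\lambda(1-\alpha)(t-t_0)\}^\gamma$, where $\gamma=1/(1-\alpha)$. Affine changes of time and rescalings of the response preserve the LQL form and the degrees of $a$ and $b$. We therefore take
\[
g(x)=x^\gamma,\qquad x\in J,
\]
for a compact interval $J\subset[0,\infty)$. When $\gamma>0$, the window $J=[0,1]$ describes an experiment followed until burn-out, with $x$ the time remaining. The window $[\delta,1]$ describes one that is stopped earlier.

\subsection{Estimation Error and ODE Residual}

Let $\Pol_m$ be the real polynomials of degree at most $m$, and let $\|\cdot\|_s$ be the norm of $L^s(J)$. A \emph{fit of degree $(p,q)$} is a triple $(u,a,b)$, where $u$ is absolutely continuous on $J$, $a\in\Pol_p$ and $b\in\Pol_q$. Degree $m$ means degree $(m,m)$. The coefficients may be of any size. Put
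\[
\psi=g-u,\qquad \rho=u'-au-b,\qquad \Delta=\|\psi\|_\infty+\|\rho\|_1 .
\]
On $[0,1]$, the norms $\|\psi\|_1$ and $\|\rho\|_1$ are the integral versions of MADE and MAE. Define
\[
E_{p,q}(J)=\inf\Delta,\qquad E^0_{p,q}(J)=\inf\{\Delta:\rho=0\},
\]
with infima over fits of degree $(p,q)$. We write $E_m$ and $E_m^0$ when $p=q=m$.

The two criteria have to be considered together. For bounded $a,b$ and a compactly supported kernel of bandwidth $h$, the DE1-1 estimator differs from the local constant estimator by $O_p(h)$. It is thus consistent under the usual conditions even when the constraint is wrong. What misspecification prevents is a fit that is both accurate and faithful to its ODE.

With each fit we associate
\[
Q(x)=\gamma-xa(x)=\sum_j d_jx^j,\qquad R(x)=Q(x)g(x)-xb(x).
\]
Since $xg'=\gamma g$, we have almost everywhere
\begin{equation}\label{eq:id}
R=x(\psi'-a\psi+\rho)=x\psi'+(Q-\gamma)\psi+x\rho .
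\end{equation}
For any polynomial $F=\sum c_jx^j$, write $F^+=\sum|c_j|x^j$.

\section{The Proposed Approximations}\label{sec:constr}

\subsection{Exact Solutions}

Let $\Rat_m(J)$ be the least uniform error in approximating $g$ by $r=F/H$, where $F,H\in\Pol_m$ and $H>0$ on $J$. Given such an $r$ and $\sigma>0$, take $a=-\sigma H$ and $b=\sigma F$. Let $u$ solve $u'=au+b$, with $u=r$ at the left end of $J$. Then $(u-r)'=-\sigma H(u-r)-r'$, so
\begin{equation}\label{eq:stiff}
\|u-r\|_\infty\le\frac{\|r'\|_\infty}{\sigma\min_J H}.
\end{equation}
Letting $\sigma\to\infty$ gives
\begin{equation}\label{eq:easy}
E_m(J)\le E^0_m(J)\le\Rat_m(J).
\end{equation}
In particular, all three vanish if $\gamma$ is an integer and $m\ge|\gamma|$.

\subsection{Fits with a Nonzero Residual}\label{sec:relaxed}

For noninteger $\gamma$, write $\gamma=\ell+\beta$ with $\ell=\lceil\gamma\rceil$ and $-1<\beta<0$. For a multiset $Z$ of $2M$ positive numbers, a unique rational function $P_Z/Q_Z$ with $P_Z\in\Pol_{M-1}$ and $Q_Z\in\Pol_M$ interpolates $x^\beta$ at $Z$. Its denominator has $M$ negative zeros (see Appendix~\ref{app:lemmas}). We normalize by $Q_Z(0)=1$, so that $Q_Z\ge1$ on $[0,\infty)$, and put
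\[
r_Z=x^\ell P_Z/Q_Z,\qquad \epsilon_Z=1-r_Z/g .
\]
For $\gamma>0$ and $J=[0,1]$, the following construction confines the residual to a short interval near burn-out.

\medskip
\noindent Step 1: Choose $x_1\in(0,1)$ and a nonempty multiset $Y\subset[x_1,1]$. Let $Z=Y\cup Y$, with multiplicities added.

\noindent Step 2: Set $Q=(\gamma+2x/x_1)Q_Z$, $a=(\gamma-Q)/x$ and $b=Qr_Z/x$. Then $a,b\in\Pol_{|Y|+\ell}$.

\noindent Step 3: Set $u=g$ on $[0,x_1]$, and continue $u$ to $[x_1,1]$ as a solution of $u'=au+b$.

\section{Theoretical Properties}\label{sec:theory}

We use the following assumptions.
\begin{itemize}
\item[(I)] The exponent $\gamma=1/(1-\alpha)$ is fixed and is not an integer.
\item[(II)] $\gamma>0$ and $J=[0,1]$.
\end{itemize}
Under (I) and (II), \citet{stahl} proved that
\begin{equation}\label{eq:stahl}
\Rat_m\sim4^{1+\gamma}|\sin\pi\gamma|\,e^{-2\pi\sqrt{\gamma m}},\qquad m\to\infty .
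\end{equation}
The first theorem shows that the limiting construction \eqref{eq:stiff} is asymptotically optimal.

\begin{theorem}[Error up to Burn-Out]\label{thm:burn}
Assume \textnormal{(I)} and \textnormal{(II)}. For every $m\ge0$,
\begin{equation}\label{eq:sandwich}
\frac{\Rat_{m+2\lceil\gamma\rceil}}{1+\gamma}\le E_m\le E^0_m\le\Rat_m .
\end{equation}
Moreover, as $m\to\infty$,
\begin{equation}\label{eq:sharp}
E_m\sim E^0_m\sim4^{1+\gamma}|\sin\pi\gamma|\,e^{-2\pi\sqrt{\gamma m}} .
\end{equation}
\end{theorem}

To separate the two criteria, let $m_s(U,V)$ be the least $m$ for which some fit of degree $m$ has $\|\psi\|_s\le e^{-U}$ and $\|\rho\|_1\le e^{-V}$. The value $V=\infty$ is allowed.

\begin{theorem}[Trade-Off between Error and Residual]\label{thm:front}
Assume \textnormal{(I)} and \textnormal{(II)}. Fix $1\le s\le\infty$ and put $\theta=\gamma+1/s$. If $U\to\infty$ and $V/\log U\to\infty$, then
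\[
m_s(U,V)\sim\Phi(U,V):=\frac1{2\pi^2}\int_0^{V/\gamma}(U-\theta t)_+\,dt
=\frac{U^2-(U-\theta V/\gamma)_+^2}{4\pi^2\theta}.
\]
\end{theorem}

\begin{remark}
For MADE and MAE we have $s=1$, and
\[
\Phi(U,V)=\frac{1-\alpha}{4\pi^2(2-\alpha)}\Bigl[U^2-\{U-(2-\alpha)V\}_+^2\Bigr].
\]
Tolerating a residual as large as $\mathrm{MADE}^{1/(2-\alpha)}$ therefore saves nothing, to first order, over solving the ODE exactly. Making both criteria $O(n^{-1/2})$ requires degree at least $\{1+o(1)\}(\log n)^2/\{16\pi^2(1+\gamma)\}$. This holds for any bandwidth, any Taylor degree $k$ and any polynomial estimates of $a$ and $b$.
\end{remark}

The remaining results also cover $\alpha>1$. Let $\mathsf K(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$ and
\[
\kappa(\delta)=\exp\bigl\{-2\pi\,\mathsf K(\sqrt\delta)/\mathsf K(\sqrt{1-\delta})\bigr\}.
\]

\begin{theorem}[Error on a Fixed Window]\label{thm:fixed}
Assume \textnormal{(I)} and let $J=[\delta,1]$ with $0<\delta<1$. There are $c,C>0$, depending on $\gamma$ and $\delta$, such that for all large $m$,
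\[
c\,m^{-1}\kappa(\delta)^m\le E_m\le E^0_m\le C\kappa(\delta)^m .
\]
\end{theorem}

\begin{theorem}[Error near a Working Point]\label{thm:local}
Assume \textnormal{(I)}. Fix $p,q\ge0$, put $N=p+q+3$, and let $J=[1-h,1+h]$. As $h\to0$,
\[
E_{p,q}\sim E^0_{p,q}\sim\frac{(p+1)!\,|\gamma(\gamma-1)\cdots(\gamma-q-1)|}{2^{N-1}N!}\,h^N .
\]
\end{theorem}

\begin{remark}
At the working point $1$, the tangent linearization of \citet{gb1} is $a=\gamma-1$, $b=1$. Here $R/x\sim-\gamma(\gamma-1)(x-1)^2/2$ as $x\to1$. By \eqref{eq:id}, the solution through $(1,1)$ has uniform error asymptotic to $|\gamma(\gamma-1)|h^3/6$. Theorem~\ref{thm:local} gives $|\gamma(\gamma-1)|h^3/24$ for $p=q=0$. Constant coefficients can thus improve on the tangent linearization by an asymptotic factor of four, and by no more.
\end{remark}

\section{Application}\label{sec:appl}

Consider a sphere of constant density whose squared diameter decreases linearly in time, as in the classical $d^2$-law of combustion. Its mass obeys the LQE model with $\alpha=1/3$, so $\gamma=3/2$. If it is followed until burn-out, Theorems~\ref{thm:burn} and~\ref{thm:front} give
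\[
E_m\sim32\,e^{-\pi\sqrt{6m}},\qquad
m_1(U,V)\sim\frac{U^2-(U-5V/3)_+^2}{10\pi^2}.
\]
On a short window, the leading error is $h^3/8$ for the tangent linearization and $h^3/32$ for the best constant coefficients. It is $h^5/2560$ for the best affine coefficients, which form the partly known model of \citet{gb1}.

\section{Discussion}\label{sec:disc}

The lower bounds for growing degree start from \eqref{eq:id}. After averaging, a good fit makes $Qg-xb$ small relative to the local size of $Q$. One cannot simply divide by $Q$, because it may vanish or oscillate in the window. The main new step, Lemma~\ref{lem:major}, shows that one may divide by the larger polynomial $Q^+$, provided the rational function $xb/Q$ is replaced by a suitable interpolant.

The root-exponential rate requires very large coefficients. Under (I) and (II), Lemma~\ref{lem:muntz} applied to the coefficient of $x^\gamma$ in \eqref{eq:integrated} gives $\Delta\ge m^{-C}/(2+\|a\|_1)$ for $m\ge2$. If $a$ stays bounded, the error can decrease only as a power of the degree.

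The results have limits. The upper bounds use the true curve, so they describe model error and leave out sampling error. The criteria are integrals and suprema, whereas \citet{gb1} evaluate theirs on a finite grid. Polynomial coefficients are essential, since $a(x)=\gamma/x$ fits exactly. Windows that continue past burn-out are not covered.

\section{Conclusions}\label{sec:concl}

For noninteger $\gamma$, we have quantified the error that an LQL model with polynomial coefficients must incur under the LQE alternative. It is a power of the window length near a working point, geometric in the degree on a fixed window, and root-exponential in the degree when the window reaches burn-out. In the last case the best fits are asymptotically exactly as accurate as the best rational functions of the same degree.

\appendix

\section{Auxiliary Results}\label{app:lemmas}

Assumption (I) holds throughout. Constants $C$ may change from line to line and do not depend on $m$ or on the fit. We use Descartes' rule: a nonzero combination of $n$ distinct real powers of $x$ has at most $n-1$ positive zeros, counted with multiplicity.

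\subsection{Rational Interpolants}

For $x>0$,
\[
x^\beta=\int_0^\infty\frac{d\mu(t)}{x+t},\qquad
d\mu(t)=\pi^{-1}|\sin\pi\gamma|\,t^\beta dt .
\]
Let $|Z|=2M$ and $\omega(x)=\prod_{z\in Z}(x-z)$. The following facts are classical \citep{gl}; see \citet[equations (2.3) and (2.4)]{bbl}. The interpolant $P_Z/Q_Z$ exists, is unique and has $M$ simple negative poles. For $x>0$,
\begin{equation}\label{eq:min}
x^\beta\epsilon_Z(x)=\omega(x)\min_{H\in\Pol_M,\ H(x)=1}
\int_0^\infty\frac{H(-t)^2}{\omega(-t)}\,\frac{d\mu(t)}{x+t},
\end{equation}
and the minimum is attained at $H=Q_Z/Q_Z(x)$. For empty $Z$ we have $\epsilon_Z=1$. For any finite multiset $Y\subset(0,\infty)$, put
\[
B_Y(x)=\prod_{y\in Y}\frac{\sqrt x-\sqrt y}{\sqrt x+\sqrt y}.
\]
The next lemma collects standard consequences. The proof of (b) follows \citet{bbl}.

\begin{lemma}\label{lem:interp}
For $x>0$:
\begin{itemize}
\item[\textnormal{(a)}] $|\epsilon_Z|\ge|\sin\pi\gamma|\,|B_Z|$;
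\item[\textnormal{(b)}] $|\epsilon_{Z\cup Y\cup Y}|\le|\epsilon_Z|\min(1,4B_Y^2)$, and $0\le\epsilon_{Y\cup Y}\le\min(1,4B_Y^2)$;
\item[\textnormal{(c)}] $0\le\epsilon_Z\le Q_Z\epsilon_Z\le1$ if $Z$ is nonempty and $x\le\min Z$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Consider the probability measure $d\pi_x=\sqrt x\,dt/\{\pi\sqrt t(x+t)\}$ on $(0,\infty)$. Poisson's formula for the right half-plane gives, for $z\ge0$,
\[
\int\log(t+z)\,d\pi_x=2\log(\sqrt x+\sqrt z),\qquad
\int\log|t-z|\,d\pi_x=\log(x+z).
\]
By \eqref{eq:min} and Jensen's inequality,
\[
\frac{|\epsilon_Z(x)|}{|\sin\pi\gamma|}
=|\omega(x)|\int\frac{Q_Z(-t)^2}{Q_Z(x)^2\,\omega(-t)}\Bigl(\frac tx\Bigr)^{\beta+1/2}d\pi_x
\ge\frac{|\omega(x)|}{\prod_{z\in Z}(\sqrt x+\sqrt z)^2}=|B_Z(x)|.
\]

(b) Let $S=\prod_{y\in Y}(x-y)$ and $T=\frac12\{\prod_{y\in Y}(\sqrt x+\sqrt y)^2+\prod_{y\in Y}(\sqrt x-\sqrt y)^2\}$. Then $T\in\Pol_{|Y|}$ and $T/S=(B_Y+1/B_Y)/2$. Hence $|T|\le|S|$ on the negative axis, where $|B_Y|=1$, and $S^2/T^2\le\min(1,4B_Y^2)$ on the positive axis. Use $H=Q_ZT/(Q_ZT)(x)$ in \eqref{eq:min} for $Z\cup Y\cup Y$. For the second assertion, take $Z$ empty and note that the nodes $Y\cup Y$ give $\omega=S^2\ge0$.

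(c) The function $F=Q_Z\epsilon_Z=Q_Z-x^{-\beta}P_Z$ vanishes on $Z$, and $F(0+)=1$. Its derivative combines at most $2M$ powers, so it has at most $2M-1$ positive zeros. Rolle's theorem places that many in $[\min Z,\max Z]$. Thus $F$ is monotone on $(0,\min Z]$. Finally, $Q_Z\ge1$.
\end{proof}

\subsection{Division by the Majorant}

Inequality \eqref{eq:hankel} below is a discrete version of the familiar link between rational approximation and Hankel forms \citep{aak}. We combine it with the positivity of the coefficients of certain orthogonal polynomials.

\begin{lemma}\label{lem:major}
Let $P,Q\in\Pol_{m+1}$ be arbitrary with $Q\not\equiv0$, and let $I\subset(0,\infty)$ be a compact interval of positive length. Put $M=m+1+\max(\ell,1-\ell)$. There is a multiset $Z\subset I$ with $|Z|=2M$ such that
\[
|g-r_Z|\le\frac{|Qg-P|}{Q^+}\quad\text{on } I .
\]
If $\gamma>0$, then $r_Z$ has degree at most $m+2\ell$ and no pole in $[0,\infty)$.
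\end{lemma}

\begin{proof}
The last sentence follows from the definition of $r_Z$. Replace $Q$ by $x^\ell Q$ if $\ell\ge1$, and $P$ by $x^{-\ell}P$ if $\ell\le0$. It then suffices to prove, for $0\not\equiv Q\in\Pol_M$ and $P\in\Pol_{M-1}$, that some $Z$ satisfies
\[
|x^\beta-P_Z/Q_Z|\le W:=|Qx^\beta-P|/Q^++\tau\quad\text{on } I
\]
with $\tau=0$. The right side of \eqref{eq:min} is continuous in $Z$ on the compact set $I^{2M}$, so it is enough to treat each $\tau>0$.

\emph{Step 1: alternation.} Let $P^*/Q^*$, in lowest terms and with $Q^*>0$ on $I$, minimize $\max_I|x^\beta-P^*/Q^*|/W$ over $P^*\in\Pol_{M-1}$ and $Q^*\in\Pol_M$. Call the minimum $\mathcal E>0$. We must show that $\mathcal E\le1$.

By Chebyshev's theorem \citep[Chapter II]{achieser}, a minimizer exists and its weighted error takes the values $\pm\mathcal E$ alternately at $2M+1-k$ points. Here $k=\min(M-1-\deg P^*,\,M-\deg Q^*)$, with $k=M$ if $P^*=0$. The case $P^*=0$ is impossible because $x^\beta>0$. Now $Q^*x^\beta-P^*$ has at least $2M-k$ positive zeros, and by Descartes' rule it has at most $2M-2k$. Thus $k=0$. There are alternation points $x_0<\dots<x_{2M}$, and $P^*/Q^*=P_Z/Q_Z$ for a set $Z$ of $2M$ zeros between them.

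Put $w_j=\prod_{i\ne j}|x_j-x_i|^{-1}$ and $d\nu(t)=d\mu(t)/\prod_j(t+x_j)$. For $H\in\Pol_{2M}$ and $G\in\Pol_{2M-1}$,
\begin{equation}\label{eq:dd}
\sum_j(-1)^jw_j\{H(x_j)x_j^\beta-G(x_j)\}=\int_0^\infty H(-t)\,d\nu(t).
\end{equation}
Indeed, the sum is a divided difference of order $2M$. It annihilates $G$ and $\{H(x)-H(-t)\}/(x+t)$, and it maps $1/(x+t)$ to $1/\prod_j(t+x_j)$.

\emph{Step 2: a quadratic inequality.} On $\Pol_{2M}$ define
\[
\mathcal L(H)=\int H(-t)\,d\nu(t)-\mathcal E\sum_jw_jW(x_j)H(x_j).
\]
Take $H=Q^*F$ and $G=P^*F$ in \eqref{eq:dd}. Alternation gives $\mathcal L(Q^*F)=0$ for every $F\in\Pol_M$, the common sign being fixed by the case $F=Q^*$. Also,
\begin{equation}\label{eq:sign}
\mathcal L(H)>0\quad\text{if } H\not\equiv0,\ \ H\ge0\text{ on }(-\infty,x_0],\ \ H\le0\text{ on }[x_0,x_{2M}].
\end{equation}
Let $\zeta_1,\dots,\zeta_n$ be the sign changes of $Q^*$ in $(-\infty,x_0)$. If $n<M$, then $(x_0-x)Q^*\prod_i(x-\zeta_i)$ lies in $Q^*\Pol_M$ and has the signs in \eqref{eq:sign}, a contradiction. So $n=M$.

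Let $\Lambda_i\in\Pol_{M-1}$ be the Lagrange basis at these zeros, and put $H_i=\Lambda_i^2\,(x_0-x)/(x_0-\zeta_i)$. By \eqref{eq:sign}, $\mathcal L(H_i)>0$. For $F\in\Pol_M$, the polynomial $F^2-\sum_iF(\zeta_i)^2H_i$ vanishes at every $\zeta_i$, so it lies in $Q^*\Pol_M$. Hence $\mathcal L(F^2)\ge0$, that is,
\begin{equation}\label{eq:hankel}
\mathcal E\sum_jw_jW(x_j)F(x_j)^2\le\|F\|_\nu^2:=\int F(-t)^2d\nu(t),\qquad F\in\Pol_M .
\end{equation}

\emph{Step 3: the majorant.} Let $\varphi_0,\dots,\varphi_M$ be the orthonormal polynomials for $\|\cdot\|_\nu$, with positive leading coefficients. Their zeros are negative, so all their coefficients are positive. Write $Q=\sum c_i\varphi_i$ and put $F=\sum|c_i|\varphi_i$. Then $\|F\|_\nu=\|Q\|_\nu>0$, and $|Q|\le Q^+\le F$ on $(0,\infty)$. Apply \eqref{eq:dd} with $H=Q^2$ and $G=QP$, and then \eqref{eq:hankel}:
\[
\|Q\|_\nu^2\le\sum_jw_jW(x_j)Q^+(x_j)^2\le\sum_jw_jW(x_j)F(x_j)^2\le\|Q\|_\nu^2/\mathcal E .
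\]
Therefore $\mathcal E\le1$.
\end{proof}

\subsection{Nodes, Coefficients and Averages}

Put $G(t)=-\log\tanh(|t|/4)$. This function decreases in $|t|$, and satisfies $G(1)>1$ and $\int_{\mathbb R}G=\pi^2$. If $Y=\{e^{-t_i}\}$, then $-\log|B_Y(e^{-t})|=\sum_iG(t-t_i)$. In particular,
\begin{equation}\label{eq:mass}
\int_{\mathbb R}-\log|B_Y(e^{-t})|\,dt=\pi^2|Y| .
\end{equation}
The next construction is of the kind used by \citet{newman} and \citet{ganelius}.

\begin{lemma}\label{lem:nodes}
Fix $\theta\ge0$ and $\tau>0$. For every $A\ge0$ and every integer $L\ge1$, there is $Y\subset[e^{-L},1]$ such that $4B_Y(x)^2\le e^{-A}x^{-\theta}$ on $[e^{-L},1]$ and
\[
|Y|\le\frac{1+\tau}{2\pi^2}\int_0^L(A-\theta t)_+\,dt+C_{\theta,\tau}(A+L).
\]
\end{lemma}

\begin{proof}
Let $\phi(t)=(A-\theta t)_++\log4$. It suffices to arrange that $2\sum_iG(t-t_i)\ge\phi(t)$ on $[0,L]$. Choose an integer $D$ with $2\int_{1/D}^DG\ge\pi^2/(1+\tau)$. In each cell $[j,j+1]$, $0\le j<L$, place the points $j+i/n_j$, $0\le i<n_j$, where
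\[
n_j=D+\lceil(1+\tau)\phi(j-D)/(2\pi^2)\rceil .
\]
Let $D\le t\le L-D$ and $n=D+(1+\tau)\phi(t)/(2\pi^2)$. Since $\phi$ is nonincreasing, every interval $[v,v+1/n)\subset[t-D,t+D]$ contains a point. Hence
\[
2\sum_iG(t-t_i)\ge4\sum_{k=1}^{\lfloor nD\rfloor}G(k/n)\ge4n\int_{1/D}^DG\ge\phi(t).
\]
The other values of $t$ lie in at most $2D$ cells. Add $\lceil\phi(0)\rceil$ points to each of these, which suffices because $G(1)>1$. The count follows from $\sum_j\phi(j-D)\le\int_0^L\phi+\theta(D+1)L$.
\end{proof}

\begin{lemma}\label{lem:muntz}
Let $\gamma>0$, $m\ge2$ and $\Gamma=\{\gamma,\gamma+1,\dots,\gamma+m+2\}\cup\{1,\dots,m+2\}$. There is $C$, depending only on $\gamma$, such that every $F(y)=\sum_{\xi\in\Gamma}c_\xi y^\xi$ satisfies
\[
|c_\xi|x^\xi\le m^{C\xi}\sup_{[0,x]}|F|,\qquad \xi\in\Gamma,\ x>0 .
\]
\end{lemma}

\begin{proof}
By scaling, take $x=1$. M\"untz's formula \citep[Section 4.2]{be} says that the $L^2[0,1]$ distance from $y^\xi$ to the span of the other powers is $(2\xi+1)^{-1/2}\prod_{\xi'\ne\xi}|\xi-\xi'|/(\xi+\xi'+1)$. Thus
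\[
|c_\xi|\le\sqrt{2\xi+1}\,\prod_{\xi'\ne\xi}\Bigl(1+\frac{2\xi+1}{|\xi-\xi'|}\Bigr)\sup_{[0,1]}|F| .
\]
The exponents are at least $\operatorname{dist}(\gamma,\mathbb Z)$ apart, so $\sum_{\xi'\ne\xi}|\xi-\xi'|^{-1}\le C\log m$. Now use $1+t\le e^t$ and $\xi\ge\min(\gamma,1)$.
\end{proof}

\begin{lemma}\label{lem:avg}
Consider a fit of degree $m\ge2$ on $[\delta,1]$, where $\delta=0$ is allowed if $\gamma>0$. Let $0<\eta\le1$ and $\Omega=e^{\eta(m+1+|\gamma|)}$. There are $\bar Q,\bar P\in\Pol_{m+1}$, with $\bar P(0)=0$ and $\bar Q^+\ge Q^+/\Omega$ on $[0,\infty)$, such that $\bar R=\bar Qg-\bar P$ satisfies
\begin{equation}\label{eq:avg1}
|\bar R(x)|\le\{Q^+(x)+4/\eta\}\Delta,\qquad \delta e^\eta\le x\le1,\ x>0 .
\end{equation}
Under \textnormal{(II)} and with $\eta=1/m$, we also have, for $1\le s\le\infty$,
\begin{equation}\label{eq:avg2}
|\bar R(x)|\le Cm^2\{Q^+(x)x^{-1/s}\|\psi\|_s+\|\rho\|_1\},\qquad 0<x\le1 .
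\end{equation}
\end{lemma}

\begin{proof}
Let $\chi$ be the symmetric triangular density on $[0,\eta]$, so that $\chi\le2/\eta$ and $|\chi'|\le4/\eta^2$. Put $\bar R(x)=\int\chi(v)R(xe^{-v})\,dv$. This multiplies the coefficient of each power $x^\xi$ in $R$ by $\int\chi(v)e^{-\xi v}dv\ge1/\Omega$, which gives $\bar Q$ and $\bar P$.

Insert \eqref{eq:id} and integrate the derivative term by parts. Since $|Q(y)-\gamma|\le Q^+(x)$ for $0\le y\le x$,
\[
|\bar R(x)|\le\int_0^\eta\{Q^+(x)\chi(v)+4\eta^{-2}\}\,|\psi(xe^{-v})|\,dv+2\eta^{-1}\|\rho\|_1 .
\]
This gives \eqref{eq:avg1}. For \eqref{eq:avg2}, use $Q^+\ge\gamma$ and H\"older's inequality in the form $\int_0^\eta|\psi(xe^{-v})|\,dv\le(e/x)^{1/s}\|\psi\|_s$.
\end{proof}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:burn}}

The upper bounds follow from \eqref{eq:easy} and \eqref{eq:stahl}. For the lower bounds, consider any fit of degree $m$.

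\emph{Proof of \eqref{eq:sandwich}.} Divide \eqref{eq:id} by $x$ and integrate. With $\tilde Q=\sum_jd_jx^j/(j+\gamma)$, so that $\tilde Q(0)=1$, this gives
\begin{equation}\label{eq:integrated}
\tilde Q(x)g(x)-\int_0^xb=\psi(x)-\psi(0)-\int_0^xa\psi+\int_0^x\rho .
\end{equation}
We have $\int_0^x|a|\le\sum_{j\ge1}|d_j|x^j/j\le(1+\gamma)\{\tilde Q^+(x)-1\}$. Hence $\tilde P=\int_0^xb-\psi(0)$ satisfies
\[
|\tilde Qg-\tilde P|\le(1+\gamma)\Delta\,\tilde Q^+ .
\]
For any $\delta\in(0,1)$, Lemma~\ref{lem:major} gives $r_Z$ of degree at most $m+2\ell$ with $|g-r_Z|\le(1+\gamma)\Delta$ on $[\delta,1]$. By Lemma~\ref{lem:interp}(c), $|g-r_Z|\le\delta^\gamma$ on $[0,\delta]$. Letting $\delta\to0$ gives $\Rat_{m+2\ell}\le(1+\gamma)\Delta$.

\emph{Proof of \eqref{eq:sharp}.} Let $m$ be large, and apply Lemma~\ref{lem:avg} with $\eta=m^{-2}$. Then $\Omega=1+O(1/m)$ and
\[
W:=|\bar R|/\bar Q^+\le\Omega(1+4m^2/Q^+)\Delta\le m^3\Delta\quad\text{on }(0,1].
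\]
Let $x_*$ be the largest $x\in(0,1]$ with $Q^+(x)\le m^3$. It exists because $Q^+(0)=\gamma$. We split $(0,1]$ into three ranges.

On $(x_*,1]$ we have $W\le\Omega(1+4/m)\Delta$.

On $[0,x_*]$ we have $|\bar R|\le2m^3\Delta$. With $C$ from Lemma~\ref{lem:muntz}, it follows that
\[
|\bar R(x)|\le2m^3\Delta\,(2m+5)\,(m^Cx/x_*)^{\min(\gamma,1)},\qquad x\le m^{-C}x_* .
\]
Since $\bar Q^+\ge\gamma/\Omega$, there is a positive integer $L=O(\log m)$ such that $W\le\Delta$ on $(0,e^{-L}x_*]$.

For the remaining range, apply Lemma~\ref{lem:nodes} with $\theta=0$, $\tau=1$ and $A=3\log m$, and multiply the nodes by $x_*$. This gives $Y$ with $|Y|=O(\log^2m)$ and $4B_Y^2\le m^{-3}$ on $[e^{-L}x_*,x_*]$.

Consequently $W\min(1,4B_Y^2)\le(1+C/m)\Delta$ on all of $(0,1]$. Take $Z$ from Lemma~\ref{lem:major}, applied to $\bar P,\bar Q$ on $[\delta,1]$. By Lemma~\ref{lem:interp}(b) and (c), the error $|g-r_{Z\cup Y\cup Y}|$ is at most $(1+C/m)\Delta$ on $[\delta,1]$ and at most $\delta^\gamma$ on $[0,\delta]$. Let $\delta\to0$ and take the infimum over fits:
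\[
\Rat_{m+\lceil C\log^2m\rceil}\le(1+C/m)E_m .
\]
Since $\sqrt{m+\lceil C\log^2m\rceil}-\sqrt m\to0$, formula \eqref{eq:stahl} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:front}}

The function $\Phi$ is nondecreasing in each argument, homogeneous of degree two, and of order $U\min(U,V)$. Multiplying its arguments by $1+o(1)$ therefore multiplies it by $1+o(1)$. Also $U=o(\Phi)$.

\emph{Upper bound.} Fix $\tau>0$ and put $A=U+2\log U$.

Suppose first that $V\ge\gamma U/\theta$. Take $L=\lceil A/\theta\rceil$, take $Y$ from Lemma~\ref{lem:nodes}, and let $Z=Y\cup Y$. By Lemma~\ref{lem:interp}(b), $|g-r_Z|\le e^{-A}x^{-1/s}$ on $[e^{-L},1]$ and $|g-r_Z|\le x^\gamma$ on $[0,e^{-L}]$. Hence $\|g-r_Z\|_s\le(L+1)e^{-A}<e^{-U}$ for large $U$. By \eqref{eq:stiff}, an exact solution of degree $|Y|+\ell$ has $\|\psi\|_s\le e^{-U}$.

Suppose next that $V<\gamma U/\theta$. Take $L=\lceil\{V+\log(1+2/\gamma)\}/\gamma\rceil$ and $x_1=e^{-L}$. Use the construction of Section~\ref{sec:relaxed} with $Y$ from Lemma~\ref{lem:nodes}. Then $R=Qg\epsilon_Z$. On $(0,x_1)$ we have $\rho=R/x$, and Lemma~\ref{lem:interp}(c) gives $0\le\rho\le(\gamma+2)x^{\gamma-1}$. Beyond $x_1$ we have $\rho=0$, so
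\[
\|\rho\|_1\le(1+2/\gamma)x_1^\gamma\le e^{-V}.
\]
On $[x_1,1]$, identity \eqref{eq:id} shows that $w=\psi/g$ solves
\[
xw'+Qw=Q\epsilon_Z,\qquad w(x_1)=0 .
\]
There $Q\ge\gamma+2\ge\theta+1$ and $0\le\epsilon_Z\le e^{-A}x^{-\theta}$. The function $\bar w=(\theta+1)e^{-A}x^{-\theta}$ satisfies $x\bar w'+Q\bar w=(Q-\theta)\bar w\ge Q\epsilon_Z$. By comparison, $0\le w\le\bar w$. Since $L=O(U)$, we get $\|\psi\|_s\le(\theta+1)Le^{-A}\le e^{-U}$ for large $U$.

In both cases the degree is at most
\[
|Y|+\ell\le(1+\tau)\Phi(A,\gamma L)+O(U)=\{1+\tau+o(1)\}\Phi(U,V),
\]
and $\tau$ is arbitrary.

\emph{Lower bound.} Replacing $V$ by $\min(U,V)$ relaxes the problem and leaves $\Phi$ unchanged, so assume $V\le U$. Let $m=\max\{2,m_s(U,V)\}$, and take a fit of degree $m$ that meets both tolerances. The upper bound gives $m=O(U^2)$, so $\log m=o(V)$.

Apply Lemma~\ref{lem:avg} with $\eta=1/m$, so that $\Omega\le C$. By \eqref{eq:avg2},
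\[
\sup_{0\le y\le x}|y\bar R(y)|\le Cm^2x\{Q^+(x)x^{-1/s}e^{-U}+e^{-V}\}.
\]
The coefficient of $y^{\gamma+1}$ in $y\bar R(y)$ has modulus at least $\gamma/\Omega$. Lemma~\ref{lem:muntz} therefore gives a constant $C_1$ such that
\[
x^\gamma\le m^{C_1}\{Q^+(x)x^{-1/s}e^{-U}+e^{-V}\},\qquad 0<x\le1 .
\]
Put $V'=V-\log(2m^{C_1})$, which is eventually positive, and $I=[e^{-V'/\gamma},1]$. On $I$ we have $x^\gamma\ge2m^{C_1}e^{-V}$, so the first term in braces is at least $e^{-V}$. Then \eqref{eq:avg2} gives
\[
|\bar R|/\bar Q^+\le Cm^2e^{-U}x^{-1/s}\quad\text{on } I .
\]
By Lemmas~\ref{lem:major} and~\ref{lem:interp}(a), there is $Z$ with $|Z|=2(m+1+\ell)$ such that $|B_Z|\le e^{-U'}x^{-\theta}$ on $I$, where $U'=U-\log(Cm^2)$. Since $|B_Z|\le1$ on $(0,\infty)$, formula \eqref{eq:mass} yields
\[
2\pi^2(m+1+\ell)\ge\int_0^{V'/\gamma}(U'-\theta t)_+\,dt=2\pi^2\Phi(U',V').
\]
Finally, $U'\sim U$ and $V'\sim V$. \qed

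\subsection{Proof of Theorem~\ref{thm:fixed}}

The minimum of $\max_{[\delta,1]}B_Y^2$ over $|Y|=n$ is the $n$th Zolotarev number of the intervals $[-1,-\sqrt\delta]$ and $[\sqrt\delta,1]$. It satisfies
\begin{equation}\label{eq:zol}
\kappa(\delta)^n\le\min_{|Y|=n}\max_{[\delta,1]}B_Y^2\le4\kappa(\delta)^n ;
\end{equation}
see \citet[Section 3]{bt}. Take a minimizer $Y$ with $n=m-|\ell|$. Then $r_{Y\cup Y}$ has degree at most $m$, and Lemma~\ref{lem:interp}(b) bounds its relative error by $16\kappa(\delta)^n$. The upper bound follows from \eqref{eq:easy}.

For the lower bound, apply Lemma~\ref{lem:avg} with $\eta=1/m$ to any fit. It gives $|\bar R|/\bar Q^+\le Cm\Delta$ on $I=[\delta e^{1/m},1]$. By Lemmas~\ref{lem:major} and~\ref{lem:interp}(a), $\max_I|B_Z|\le Cm\Delta$ for some $Z$ with $|Z|=2M$ and $M=m+O(1)$. By \eqref{eq:zol},
\[
Cm\Delta\ge\kappa(\delta e^{1/m})^M\ge c\,\kappa(\delta)^m,
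\]
where the last step uses the smoothness of $\log\kappa$ on $(0,1)$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

The idea that best approximants on shrinking intervals approach a Pad\'e approximant is due to \citet{walsh}. Let $\mathcal V$ be the span of the $N$ powers $x^\xi$ with $\xi\in\{\gamma-1,\dots,\gamma+p\}\cup\{0,\dots,q\}$. The map $(a,b)\mapsto F=R/x$ is a bijection from $\Pol_p\times\Pol_q$ onto the hyperplane $\mathcal H\subset\mathcal V$ on which the coefficient of $x^{\gamma-1}$ equals $\gamma$. By Descartes' rule, the Taylor coefficients $c_0,\dots,c_{N-1}$ of $F$ at $1$ are linear coordinates on $\mathcal V$. Write $|c|=\max_j|c_j|$.

The divided difference of $\xi\mapsto x^\xi$ over the $N$ exponents lies in $\mathcal V$ and is asymptotic to $(x-1)^{N-1}/(N-1)!$ as $x\to1$. Its coefficient of $x^{\gamma-1}$ is $\pm1/\{(p+1)!\,(\gamma-1)\cdots(\gamma-q-1)\}$. Hence $\mathcal H$ contains a point $(0,\dots,0,c^*)$ with
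\[
|c^*|=(p+1)!\,|\gamma(\gamma-1)\cdots(\gamma-q-1)|/(N-1)! .
\]
As $0\notin\mathcal H$, the coordinate $c_{N-1}$ is an affine function of $c_0,\dots,c_{N-2}$ on $\mathcal H$. The claimed asymptotic value is $|c^*|2^{1-N}h^N/N$.

\emph{Upper bound.} Let $\Pi_h(x)=c^*2^{1-N}N^{-1}h^NT_N((x-1)/h)$, where $T_N$ is the Chebyshev polynomial. Choose $F\in\mathcal H$ whose coordinates $c_0,\dots,c_{N-2}$ are the Taylor coefficients of $\Pi_h'$ at $1$. These are $O(h)$, so $c_{N-1}=c^*+O(h)$. Thus $a$ stays bounded and $F=\Pi_h'+O(h^N)$ on $J$. Take the exact solution $u$ with $\psi(1)=\Pi_h(1)$. By \eqref{eq:id},
\[
(\psi-\Pi_h)'=a(\psi-\Pi_h)+O(h^N).
\]
Therefore $\psi=\Pi_h+O(h^{N+1})$ on $J$, which gives the upper bound.

\emph{Lower bound.} By the upper bound, it suffices to consider fits with $\Delta=O(h^N)$. Identity \eqref{eq:id} gives
\[
\psi(1)+\int_1^xF=\psi(x)-\int_1^xa\psi+\int_1^x\rho .
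\]
The coefficients of $a$ are linear in $c$, so $\|a\|_\infty\le C|c|$. Taylor's theorem then shows that $\Pi(x)=\psi(1)+\sum_{j<N}c_j(x-1)^{j+1}/(j+1)$ satisfies
\begin{equation}\label{eq:pi}
\|\Pi\|_\infty\le\Delta+C|c|h^{N+1}.
\end{equation}
Rescale $J$ to $[-1,1]$ and use the equivalence of norms on $\Pol_N$. This gives $|c_j|\le Ch^{N-1-j}(1+h|c|)$. It follows that $|c|$ is bounded for small $h$, that $c_j\to0$ for $j\le N-2$, and hence that $c_{N-1}\to c^*$. The extremal property of $T_N$ gives $\|\Pi\|_\infty\ge|c_{N-1}|2^{1-N}h^N/N$. Together with \eqref{eq:pi}, this proves the lower bound. \qed

\end{document}
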